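# Sampled Fictitious Play Need Not Have a Computable Rate of Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lambert, Epelman and Smith proved that sampled fictitious play with sample sizes $k_t=\lceil Ct^\beta\rceil$, $\beta>1/2$, converges to equilibrium with probability 1 in finite games with identical payoffs. We show that this theorem cannot be given a computable rate, even one tailored to the game. For every $B>0$ we construct one game with rational payoffs and one starting profile with the following property. Under lexicographic tie-breaking, for all $C>0$ and $0<\beta\le B$, the probability that the beliefs fail to be a $1/5$-equilibrium at some iteration after $t$ decreases to zero more slowly than every computable sequence. For rational $C$ and $\beta$ in this range, the probability that the algorithm ever finds an optimal solution is not computable. For $\beta>1$ we also give a one-parameter family of six-player games with real payoffs in which convergence can be arbitrarily slow along a subsequence, however ties are broken.

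## 1 Introduction

This paper concerns the speed of sampled fictitious play, which Lambert, Epelman and Smith (2005) proposed as a heuristic for the problem
$$\max\{u(y):y\in\mathcal Y^1\times\dots\times\mathcal Y^n\},\tag{1}$$
where the sets $\mathcal Y^i$ are finite. Each variable becomes a player with payoff $u$. At iteration $t$, every player best-replies to $k_t$ profiles drawn from the empirical frequencies of past play. Their Theorem 5 states that these frequencies approach the set of Nash equilibria with probability 1 if $k_t=\lceil Ct^\beta\rceil$ and $\beta>1/2$.

A quantitative version of this theorem would bound the probability that the frequencies are outside the set of $\varepsilon$-equilibria at some time after $t$. Sampling errors have exponentially small tails, so one might expect a good bound, at least with constants that depend on the game. We give two constructions that rule this out.

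The first is a six-player game with one real parameter. For $\beta>1$ and any prescribed sequence tending to zero, the parameter can be chosen so that the probability above is at least that sequence infinitely often. Ties may be broken in any way.

The second construction is our main result. It is a single game with rational payoffs in which, under lexicographic tie-breaking and from a specified start, the probability eventually dominates *every* computable sequence decreasing to zero. The same game works for all $C>0$ and all positive $\beta$ up to a prescribed bound.

The proof makes the algorithm simulate a universal computer. The obstacle is that identical payoffs make the players' influence on each other reciprocal, and make $u$ an approximate Lyapunov function. We place the computation in strategies whose frequencies vanish like a fixed negative power of $k_t$. At that scale the replies are decided by a bounded expected number of sampled profiles, however large the sample is. The process keeps itself at this scale, and the rescaled frequencies follow a polynomial differential equation of our choice.

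Earlier extensions of the theorem of Monderer and Shapley (1996) relax its hypotheses. Leslie and Collins (2006) allow arbitrary vanishing errors in the replies, and Swenson, Kar and Xavier (2015) change the estimator so that one sample per iteration suffices. The closest lower bounds are for exact fictitious play with identical payoffs. They are exponential in the number of strategies (Panageas et al., 2023) and doubly exponential in the number of players (Anagnostides et al., 2026). Those bounds concern a deterministic time in games of growing size, whereas ours concern the tail of a random time in one game. In zero-sum games, the lower bounds of Daskalakis and Pan (2014) and of Abernethy, Lazarsfeld and Wibisono (2026) are polynomial in $t$.

Limit theorems without computable rates are known in ergodic theory and martingale theory (Avigad, Gerhardy and Towsner, 2010; Neri and Powell, 2024). There one is free to design an infinite object, such as a transformation or a sequence. Here the algorithm is given, and we design only a finite table. Andrade, Frongillo and Piliouras (2022), building on Cardona, Miranda and Peralta-Salas (2022), showed that continuous-time replicator dynamics in general matrix games is Turing complete. We follow their plan of passing through a polynomial vector field on a compact set. The embedding must be different, because our process is discrete and noisy, has identical payoffs, and always converges to equilibrium.

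Section 2 gives the definitions and records what can be bounded. Section 3 treats the six-player game, and Section 4 proves the main result, Theorem 3. Section 5 draws the consequences for problem (1).

## 2 Sampled Fictitious Play and Convergence Times

We extend the common payoff $u$ multilinearly to mixed strategies. Let $K_\varepsilon$ be the set of mixed profiles from which no player can gain more than $\varepsilon$ by deviating. For a path $y(1),y(2),\dots$ of pure profiles, the *belief* $f^i(t)$ is the empirical distribution of $y^i(1),\dots,y^i(t)$.

Throughout, $k_t=\lceil Ct^\beta\rceil$ with $C,\beta>0$. At iteration $t$, *sampled fictitious play* draws independent profiles $Y_1(t),\dots,Y_{k_t}(t)$ from the product distribution $f(t)$ and chooses
$$y^i(t+1)\in\operatorname*{argmax}_{a\in\mathcal Y^i}\ \sum_{l=1}^{k_t}u\big(a,Y_l^{-i}(t)\big),\qquad i=1,\dots,n.\tag{2}$$
A tie-breaking rule may be randomized and may use the past and the current sample. It is *lexicographic* if each player takes the first maximizer in a fixed ordering of her strategies.

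Define the *convergence time*
$$L_\varepsilon=\sup\{t:f(t)\notin K_\varepsilon\},\qquad \sup\emptyset=0 .$$
The beliefs converge to equilibrium exactly when $L_\varepsilon<\infty$ for all $\varepsilon>0$. A rate of almost sure convergence is therefore an upper bound on $P(L_\varepsilon>t)$ that tends to zero.

The time of the *first* visit to $K_\varepsilon$ does have an explicit tail bound. It follows by taking expectations in the argument of Lambert, Epelman and Smith, as we show in the appendix.

**Proposition 1** *Suppose that $0\le u\le1$ and that each player has at most $M$ strategies. For all $C,\beta,\varepsilon>0$ and every tie-breaking rule, $L_\varepsilon<\infty$ almost surely, and*
$$P\big(f(s)\notin K_\varepsilon\text{ for all }s\le t\big)\le\frac{1}{\varepsilon\log(1+t/2)}\left(1+n^2+n\sum_{s\ge1}\frac1{s+1}\sqrt{\frac{\log M}{2k_s}}\right).$$

Slow convergence must therefore come from runs that reach approximate equilibrium and leave it much later.

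## 3 Arbitrarily Slow Convergence in a Six-Player Game

For $\theta\in(1,2)$ and $y\in\{0,1\}^6$, let
$$u_\theta(y)=10\cdot\mathbf 1[y^1=y^2]+10\cdot\mathbf 1[y^3=y^4]+y^5(y^1-\theta y^3)+y^6\big(y^5-\tfrac34\big).$$
Early sampling accidents determine how often players 1 and 3 ever play 1. Player 5 then tests whether the ratio of these counts exceeds $\theta$, and player 6 moves when the test becomes conclusive. We choose $\theta$ as in Liouville's construction, extremely close to infinitely many such ratios.

**Theorem 2** *Fix $C>0$, $\beta>1$ and a sequence $h(t)\to0$. There is a dense $G_\delta$ set of $\theta\in(1,2)$ for which sampled fictitious play on $u_\theta$, started at $(1,0,1,0,0,0)$ with any tie-breaking rule, satisfies $P(L_{1/20}>t)\ge h(t)$ for infinitely many $t$.*

**Proof:** Write $f^i$ for the frequency with which player $i$ has played 1. Fix a rational $\theta_0=p/q\in(1,2)$. We claim that there are $t_0$ and $\pi_0>0$ such that, for all $t^*\ge t_0$, all $\theta\in(1,2)$ and all tie-breaking rules,
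$$\theta_0-1/k_{t^*}<\theta<\theta_0\quad\Longrightarrow\quad P(L_{1/20}>t^*)\ge\pi_0.\tag{3}$$

We first prescribe the samples before $t_0$. The first iteration gives $y(2)=(0,1,0,1,0,0)$. From then on, a sample consisting of copies of $(b,b,b',b',0,0)$ is possible. It makes players 1–4 reply $(b,b,b',b')$ and player 6 reply 0. Use such samples to reach a time $t_1$ with $k_{t_1}\ge3$ at which players 1–4 have played 1 exactly $p,p,q,q$ times.

From $t_1$ to a large time $t_0\ge2t_1$, use samples with one profile $(0,0,1,0,0,0)$ and all other profiles zero. Every player's unique reply is then 0, so $f^5(t_0)\le1/2$. This sequence of samples has probability at least $2\pi_0:=t_0^{-6t_0k_{t_0}}$. Condition on it.

One of players 1–4 can reply 1 only if her partner plays 1 in at least $9/20$ of the sample. While their counts are unchanged, Hoeffding's inequality bounds the probability of this by $4e^{-ck_t}$ for some $c>0$.

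Suppose that $t\le t^*$, that these counts are unchanged, and that player 6 has never played 1. Player 5 can reply 1 only if $B_1-\theta B_3\ge0$, where $B_1$ and $B_3$ are independent binomials with parameters $(k_t,p/t)$ and $(k_t,q/t)$. This implies $B_1-\theta_0B_3\ge-1$.

The variable $B_1-\theta_0B_3$ is a centered sum of bounded independent terms, with variance of order $k_t/t\to\infty$. By the central limit theorem, player 5 therefore replies 1 with conditional probability at most $0.55$ if $t_0$ is large. By Azuma's inequality, the probability that $f^5(t)>0.65$ while the conditions above still hold is at most $e^{-ct}$. If $f^5(t)\le0.65$, player 6 replies 1 with probability at most $e^{-ck_t}$.

These bounds are summable and independent of $t^*$ and $\theta$. Hence, for large $t_0$, with conditional probability at least $1/2$, players 1–4 play 0 forever and player 6 plays 0 through time $t^*$.

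On this event, player 5's sample gain from playing 1 is always at least $B_1-\theta B_3$. This variable has mean $(p-\theta q)k_t/t>0$ and variance $O(k_t/t)$. By Bernstein's inequality and the Borel–Cantelli lemma, player 5 almost surely plays 1 from some time on. The same then holds for player 6.

Let $t>t^*$ be the first time at which $f^6(t)\ge1/2$, and note that $f^6(t)<0.6$. If $f^5(t)\le7/8$, player 5 can gain at least $(1-f^5)f^6\ge1/16$. Otherwise player 6 can gain $(1-f^6)(f^5-3/4)>1/20$. This proves (3).

Now fix an integer $J$. For each rational $\theta_0$ choose $t^*\ge\max(J,t_0)$ with $h(t^*)\le\pi_0$. The intervals in (3) then cover a dense open subset of $(1,2)$. Intersect these sets over $J$ and apply Baire's theorem. ■

## 4 A Game with No Computable Rate of Convergence

Theorem 2 stores the slow rate in the digits of a real number, and it needs samples larger than the history. The next theorem needs neither, but it fixes the tie-breaking rule. A *computable rate* is a computable nonincreasing sequence of positive rationals that tends to zero.

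**Theorem 3** *For every $B>0$ there are a finite game with identical rational payoffs, a starting profile and a lexicographic tie-breaking rule with the following properties. The optimal profiles pay 1, and all other profiles pay between 0 and $1/100$. For every $C>0$, every $\beta\in(0,B]$ and every computable rate $h$,*
$$P(L_{1/5}>t)\ge h(t)\quad\text{for all sufficiently large }t.$$

### 4.1 Counter Machines and Polynomial Differential Equations

A *counter machine* has finitely many states and finitely many nonnegative integer counters. In one step it either increments a counter, or tests a counter for zero and decrements it if it is positive. It then changes state according to the outcome. Such machines compute all partial recursive functions (Minsky, 1967).

Fix a machine that, on input $j=2^a(2b+1)$, runs the $a$-th program on $b$, counts the output down to zero, and halts. Let $\operatorname{time}(j)\le\infty$ be its running time. It has the usual busy beaver property: for every computable $\chi:\mathbb N\to\mathbb N$ and all large $j$,
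$$\chi(j)\le\operatorname{time}(j')<\infty\quad\text{for some }j'\le j.\tag{4}$$
To see this, let program $a$ compute $b\mapsto\max_{i\le b^2}\chi(i)$, and take the largest $b$ with $j'=2^a(2b+1)\le j$. For large $j$ we have $j\le b^2$.

We need to simulate the machine in a way that tolerates errors in all coordinates. The following lemma adapts the two-phase iteration of Branicky (1995) and Graça, Campagnolo and Buescu (2008). Its proof is in the appendix.

**Lemma 4** *There are a polynomial vector field $V$ on some $\mathbb R^d$ with integer coefficients, a coordinate $z_{\rm halt}$, constants $c,\delta>0$, and points $z^j$ with $|z^j|\le e^{c(j+1)}$, with the following property. Let $z$ be a locally absolutely continuous path on an interval starting at 0, with*
$$z(0)=z^j,\qquad \frac{dz}{d\tau}=V(z)+E(\tau),\qquad\int|E|(1+|z|)^2\,d\tau\le\delta.\tag{5}$$
*Then $z$ is bounded on bounded subsets of its interval. Moreover, $z_{\rm halt}\le0.01$ for $\tau\le2\pi(\operatorname{time}(j)-1)$, and $z_{\rm halt}\ge0.99$ for $\tau\ge2\pi\operatorname{time}(j)$.*

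We transfer $V$ to the cube $[-1,1]^{d+1}$ by homogeneous coordinates $m=(m_0,\dots,m_d)$. Put $D=\deg V+1$ and
$$\hat V(m)=\big(0,\ m_0^DV(m_1/m_0,\dots,m_d/m_0)\big),\qquad W(m)=\hat V(m)+J\big(\tfrac14-|m|^2\big)m,\tag{6}$$
where the integer $J$ exceeds 30 times the maximum of $|\hat V|$ on the cube. The polynomial field $W$ points strictly into the cube on every face, and strictly outward on the sphere $|m|=1/4$.

Next we express $W$ through a finite rule, in the spirit of large-population protocols (Bournez, Fraigniaud and Koegler, 2012). The vertices of the cube are called *letters*, and $\Sigma=\{-1,1\}^{d+1}$ is the set of letters.

**Lemma 5** *There are a rational $\eta>0$, integers $r\ge\max(3,2B+1)$ and $N>3r$ with $2r\log N<N-1$, and maps $\varphi_S:\Sigma^r\to\Sigma$ indexed by the $r$-subsets $S$ of $\{1,\dots,N\}$, such that:*

*(a) $\eta W$ is 1-Lipschitz on $[-2,2]^{d+1}$.*

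*(b) If $\sigma^1,\dots,\sigma^r$ are i.i.d. letters with mean $m$, and $S$ is uniform and independent of them, then $\mathbb E\,\varphi_S(\sigma)=m+\eta W(m)$.*

*(c) For all $\sigma\in\Sigma^r$ and $a\in\Sigma$, some $S$ has $\varphi_S(\sigma)=a$.*

**Proof:** For small $\eta$, (a) holds and $F(m)=m+\eta W(m)$ maps the cube into its interior. Replace each monomial $m_{a_1}\cdots m_{a_p}$ of $F$ by the average of $\sigma^{i_1}_{a_1}\cdots\sigma^{i_p}_{a_p}$ over distinct indices $i_1,\dots,i_p\le r$. Call the result $F_r(\sigma)$.

Then $\mathbb EF_r(\sigma)=F(m)$. Also $F_r(\sigma)=F(\frac1r\sum_i\sigma^i)+O(1/r)$ uniformly, so for large $r$ every $F_r(\sigma)$ is a rational point of the open cube.

The distribution on $\Sigma$ with independent coordinates and mean $F_r(\sigma)$ has positive rational probabilities. Let $Q$ be a common denominator for all $\sigma$. There are then $Q$ maps $\Sigma^r\to\Sigma$ such that a uniformly chosen one has this output distribution at every $\sigma$. Take $N$ to be a large multiple of $rQ$. Then $Q$ divides $\binom Nr$, and we assign each map to equally many sets $S$. ■

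### 4.2 The Game

There are two teams of $N$ *workers* each, and three further players $A$, $G$ and $H$ with strategies $\{0,1\}$. A worker's strategies are $0$ and the letters. She is *active* if she plays a letter. Every player ranks 0 first in breaking ties.

A team with at least $r$ active members issues the *order* $\varphi_S(\sigma)$, where $S$ consists of its first $r$ active members and $\sigma$ lists their letters. A worker *disobeys* if the other team issues an order and she does not play that letter. Let $w(y)\in\{0,\dots,2N\}$ be the number of workers who disobey.

Let worker 1 be the first member of the first team. Let $\psi(m)=2m_{\rm halt}-m_0$, and identify strategy 0 with the zero vector. Define
$$u(y)=\begin{cases}1,&y^G=y^H=1,\\[4pt] \dfrac{2N+3-w(y)+y^A\big(\psi(y^1)+y^G\big)}{100(2N+7)},&\text{otherwise.}\end{cases}\tag{7}$$
The second expression lies in $[0,1/100]$. In the starting profile, the whole first team plays a letter $a^\circ$ with $\psi(a^\circ)\le0$, and everyone else plays 0.

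By (7), $G$ replies 1 exactly when some sampled profile has $y^A=1$ or $y^H=1$. Player $H$ replies 1 exactly when some sampled profile has $y^G=1$.

Let $T$ be the first time at which $A$ plays 1. At iterations $t<T$, all sampled profiles have $y^A=y^G=y^H=0$. The workers then minimize the sample total of $w$, and $A$ replies 1 exactly when
$$M_t:=\sum_{l=1}^{k_t}\psi\big(Y^1_l(t)\big)>0.\tag{8}$$

**Lemma 6** *Almost surely on $\{T<\infty\}$, both $G$ and $H$ play 1 from some time on, and $L_{1/5}>T$.*

**Proof:** After $T$, player $G$ replies 1 with conditional probability at least $1/t$, so she eventually does. The same then holds for $H$. Let $a_t,b_t>0$ be their frequencies of 1 from then on.

Their replies depend on different coordinates of the sample, so they are conditionally independent. The probabilities of replying 1 satisfy $p_G\ge1-(1-b_t)^{k_t}$ and $p_H=1-(1-a_t)^{k_t}$. If $k_t\ge100$ and $\min(a_t,b_t)\le1/100$, it follows that $p_Gp_H\ge50a_tb_t$. In that case
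$$\mathbb E\left[\frac{a_tb_t}{a_{t+1}b_{t+1}}\,\Big|\,\text{past}\right]=\Big(1+\frac1t\Big)^2\Big(1-\frac{p_G}{ta_t+1}\Big)\Big(1-\frac{p_H}{tb_t+1}\Big)\le\exp\left(\frac1t\Big(2-\frac{p_G}{2a_t}-\frac{p_H}{2b_t}\Big)\right).$$
By the inequality of arithmetic and geometric means, this is at most $e^{-1/t}$. Since $1/(a_tb_t)\ge1$ and $\sum 1/t=\infty$, almost surely $\min(a_t,b_t)>1/100$ infinitely often. From such a time $t$, both players play 1 forever with probability at least $1-2\sum_{s\ge t}0.99^{k_s}$, which tends to 1. This proves the first claim.

Consider the first time at which $x=\max(a_t,b_t)\ge1/2$. It exceeds $T\ge2$, so $x\le2/3$. The player with the smaller frequency gains at least $0.99\,x(1-x)>1/5$ by switching to 1. ■

### 4.3 Limiting Behavior of Rare Strategies

Fix $C>0$ and $\beta\in(0,B]$. From now on, constants may depend on the game, $C$ and $\beta$, but on nothing else. Put
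$$\rho_t=(Ct^\beta)^{-1/(r-1)},\qquad\mu=1-\frac\beta{r-1}\in[\tfrac12,1).$$
Then $k_t\rho_t^{r-1}=1+O(\rho_t)$, and $t\rho_t$ is a constant multiple of $t^\mu$. For a worker $i$ and a letter $a$, define the rescaled frequencies
$$\xi^i_a(t)=f^i(t)(a)/\rho_t,\qquad\Lambda^i(t)=\sum_{a\in\Sigma}\xi^i_a(t).$$
Write $\Lambda^{{\rm own}(i)}$ for the list of values $\Lambda^l$ of the $N-1$ teammates of $i$, and $\Lambda^{{\rm opp}(i)}$ for those of the other team. Let $e_p$ be the elementary symmetric polynomial of degree $p$.

Define $\omega>1$ and $\Lambda_*>0$ by
$$\frac Nr\,\omega e^{-\omega}=\mu,\qquad\binom{N-1}{r-1}\Lambda_*^{r-1}=\omega.\tag{9}$$
The root $\omega$ exists because $N>3r$. Since $1/N\le\omega e^{-\omega}\le e^{-\omega/2}$, we have $\omega\le2\log N$. Hence $\omega(r-1)<N-1$.

**Lemma 7** *Suppose that $t<T$ and that $\Lambda^l(t)\le2\Lambda_*$ for all workers $l$. Then worker $i$ replies with the letter $a$ with conditional probability $\rho_t\Psi^i_a(\xi(t))+O(\rho_t^2)$, where*
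$$\Psi^i_a(\xi)=\exp\big(-e_{r-1}(\Lambda^{{\rm own}(i)})\big)\sum_S\ \sum_{\sigma:\,\varphi_S(\sigma)=a}\ \prod_{l\in S}\xi^l_{\sigma^l}.\tag{10}$$
*Here $S$ ranges over the $r$-subsets of the other team, and $\sigma$ assigns letters to the members of $S$.*

**Proof:** Classify each sampled profile by its active workers other than $i$. It is

- *heavy* if there are at least $r$ of them;
- an *$a$-signal* if they are exactly $r$ members of the other team, and their order is $a$;
- a *block* if they are exactly $r-1$ teammates of $i$.

The probability that the sample contains two heavy profiles, or a profile with more than $r$ such workers, is $O((k_t\rho_t^r)^2+k_t\rho_t^{r+1})=O(\rho_t^2)$. Exclude these events.

In an $a$-signal, playing $a$ lowers $w$ by 1 relative to every other strategy. In a block, every letter raises $w$ by $N$ relative to 0. In any other profile that is not heavy, $w=0$ whatever $i$ plays.

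In a heavy profile that is not a signal, the other team issues no order. If $r$ teammates are active, then $w=N$ whatever $i$ plays. Otherwise strategy 0 gives $w=0$. In both cases 0 is optimal.

Thus $i$ replies $a$ exactly when the sample contains an $a$-signal and no block. Up to $O(\rho_t^2)$, this has probability
$$k_t\,P(a\text{-signal})\,\big(1-P(\text{block})-P(\text{heavy})\big)^{k_t-1}.$$
Here $P(a\text{-signal})$ equals $\rho_t^r$ times the double sum in (10), plus $O(\rho_t^{r+1})$. Also $P(\text{block})+P(\text{heavy})=\rho_t^{r-1}e_{r-1}(\Lambda^{{\rm own}(i)})+O(\rho_t^r)$. The claim follows from $k_t\rho_t^{r-1}=1+O(\rho_t)$. ■

The next lemma shows that sampling accidents can produce any initial condition we need.

**Lemma 8** *For all large $t_0$ and every probability vector $x^*$ on $\Sigma$, there is a sequence of samples for iterations $1,\dots,t_0-1$, of probability at least $t_0^{-(2N+3)t_0k_{t_0}}$, after which $T>t_0$ and $\xi^i(t_0)=\Lambda_*x^*+O(t_0^{-\mu})$ for all workers $i$.*

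**Proof:** At the first iteration the second team replies with a common letter $a'$, and everyone else replies 0. From then on 0 is in the support of every belief.

Consider a sample consisting of copies of the profile in which an $r$-subset $S$ of the first team plays $a^\circ$ and all other players play 0. The whole second team replies $\varphi_S(a^\circ,\dots,a^\circ)$, and everyone else replies 0. By Lemma 5(c), this letter can be chosen freely. The same holds with the teams exchanged and $a'$ in place of $a^\circ$. An all-zero sample makes everyone reply 0.

Use these samples to make each team play each letter $a$ another $\lfloor t_0\rho_{t_0}\Lambda_*x^*_a\rfloor$ times. This takes $O(t_0^\mu)=o(t_0)$ iterations. Fill the remaining iterations with all-zero samples. Each prescribed coordinate of each sampled profile has conditional probability at least $1/t_0$. ■

**Proposition 9** *There is $\kappa>0$ such that the following holds for all large $t_0$ and all $m^*\in[-1,1]^{d+1}$. Choose $x^*$ with mean $m^*$, condition on the samples of Lemma 8, and put $s_0=\log t_0$. With probability at least $3/4$ there is a continuous, piecewise smooth path $m:[s_0,\log T)\to[-2,2]^{d+1}$ such that*
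$$m(s_0)=m^*,\qquad\dot m=\mu\eta W(m)+O(e^{-\kappa s}),\tag{11}$$
*and, for $t_0\le t<T$,*
$$\Lambda^1(t)\le2\Lambda_*,\qquad\sum_a\xi^1_a(t)\,a=\Lambda_*\,m(\log t)+O(t^{-\kappa}).\tag{12}$$

**Proof:** We remove the noise, show that the totals $\Lambda^i$ are stable, and then show that the workers synchronize.

*Removing the noise.* Let $\nu$ be the smaller of $T$ and the first $t\ge t_0$ at which some $\Lambda^i(t)>2\Lambda_*$. We have
$$\xi^i_a(t+1)=\Big(\frac t{t+1}\Big)^\mu\xi^i_a(t)+\frac{\mathbf 1[y^i(t+1)=a]}{(t+1)\rho_{t+1}}.$$
For $t_0\le t<\nu$, Lemma 7 gives
$$\xi(t+1)-\xi(t)=\frac1t\big[\Psi(\xi(t))-\mu\xi(t)+O(\rho_t+1/t)\big]+\zeta(t+1),$$
where $\zeta(t+1)$ is a martingale difference with second moment $O(1/(t^2\rho_t))=O(t^{-1-\mu})$. Set $\zeta(t+1)=0$ for $t\ge\nu$.

The sums $U(t)=\sum_{l>t}\zeta(l)$ converge almost surely. Doob's inequality gives
$$P\Big(\sup_{t\ge t'}|U(t)|>(t')^{-\mu/4}\Big)=O\big((t')^{-\mu/2}\big).$$
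Sum over $t'=t_0,2t_0,4t_0,\dots$. For large $t_0$, with probability at least $3/4$ we have $|U(t)|\le2t^{-\mu/4}$ for all $t\ge t_0$. The rest of the proof is deterministic on this event.

Put $\tilde\xi(\log t)=\xi(t)+U(t)$ for $t_0\le t\le\nu$, and interpolate linearly in $s=\log t$. The martingale terms cancel in the increments of $\tilde\xi$. Hence, for $0<\kappa\le\min(\mu/4,1-\mu)$,
$$\frac{d\tilde\xi}{ds}=\Psi(\tilde\xi)-\mu\tilde\xi+O(e^{-\kappa s}).\tag{13}$$

*Stability of the totals.* Summing (13) over letters gives a closed system for $\tilde\Lambda^i=\sum_a\tilde\xi^i_a$:
$$\frac{d\tilde\Lambda^i}{ds}=e_r(\tilde\Lambda^{{\rm opp}(i)})\exp\big(-e_{r-1}(\tilde\Lambda^{{\rm own}(i)})\big)-\mu\tilde\Lambda^i+O(e^{-\kappa s}).$$
By (9), the vector $\Lambda_*\mathbf 1$ is a rest point of the unperturbed system. The Jacobian there is symmetric. Its entries are $-\mu$ on the diagonal, $-\mu\omega(r-1)/(N-1)$ between teammates, and $\mu r/N$ between members of different teams. Its eigenvalues are
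$$\mu\Big(\frac{\omega(r-1)}{N-1}-1\Big)\qquad\text{and}\qquad\mu\big(\pm r-1-\omega(r-1)\big).$$
The first belongs to vectors that sum to zero on each team, and the other two to vectors that are constant on each team. All are negative, since $1<\omega<(N-1)/(r-1)$.

After decreasing $\kappa$, we therefore have near the rest point
$$\frac d{ds}|\tilde\Lambda-\Lambda_*\mathbf 1|\le-2\kappa|\tilde\Lambda-\Lambda_*\mathbf 1|+O(e^{-\kappa s}).$$
The initial deviation is $O(e^{-\kappa s_0})$, so $\tilde\Lambda^i=\Lambda_*+O(e^{-\kappa s})$ throughout. For large $t_0$ this implies $\nu=T$.

*Synchronization.* Put $x^i=\tilde\xi^i/\Lambda_*$. Each $x^i$ is within $O(e^{-\kappa s})$ of a probability vector. By (9), equation (13) becomes
$$\dot x^i_a=\mu\left[\binom Nr^{-1}\sum_S\ \sum_{\sigma:\,\varphi_S(\sigma)=a}\ \prod_{l\in S}x^l_{\sigma^l}-x^i_a\right]+O(e^{-\kappa s}).$$
The double sum is the same for all members of a team. The difference $\Delta$ between two teammates' vectors thus satisfies $\dot\Delta=-\mu\Delta+O(e^{-\kappa s})$, and so $\Delta=O(e^{-\kappa s})$.

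Let $m^{\rm I}$ and $m^{\rm II}$ be the vectors $\sum_ax^i_a\,a$ of the first members of the two teams. Lemma 5(b) gives
$$\dot m^{\rm I}=\mu\big(m^{\rm II}+\eta W(m^{\rm II})-m^{\rm I}\big)+O(e^{-\kappa s}),$$
and the same equation with the teams exchanged. By Lemma 5(a),
$$\frac d{ds}|m^{\rm I}-m^{\rm II}|\le-\mu|m^{\rm I}-m^{\rm II}|+O(e^{-\kappa s}).$$
Hence $m^{\rm II}=m^{\rm I}+O(e^{-\kappa s})$, and $m^{\rm I}$ satisfies the differential equation in (11).

Finally, set $m(s)=m^{\rm I}(s)+(m^*-m^{\rm I}(s_0))e^{s_0-s}$. The added term and its derivative are $O(e^{-\kappa s})$, so (11) and (12) hold. ■

### 4.4 Proof of Theorem 3

Fix an input $j$ on which the machine halts. Put
$$m^*=\frac{(1,z^j)}{2|(1,z^j)|},\qquad t_0=t_0(j)=2^{2^{c_0(j+1)}},$$
where $c_0$ is a large integer independent of $j$. We choose $c_0$ so that $s_0\ge|z^j|$, and so that $t_0$ exceeds the finitely many constant thresholds used in the argument. Condition on the samples of Lemma 8, and let $m$ be the path of Proposition 9.

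*The path runs the machine.* Since $W$ points outward on $|m|=1/4$ and the error in (11) is small, $|m|\ge1/4$ throughout. While $m_0>0$, put $z=(m_1,\dots,m_d)/m_0$. Then $1/m_0=|(1,z)|/|m|$ lies between constant multiples of $1+|z|$. The radial term in (6) does not affect $z$, so
$$\dot z=\mu\eta\,m_0^{D-1}V(z)+O\big(e^{-\kappa s}(1+|z|)^2\big).$$
Since $\deg V=D-1$, the first term is bounded by a constant $c_1$. The second is at most 1 as long as $|z|\le(c_1+2)s$. Because $|z(s_0)|\le s_0$, continuity gives $|z|\le(c_1+1)s$ throughout. In particular $m_0$ stays positive, and $m_0\ge c_2/s$ for a constant $c_2>0$.

Change time to $\tau(s)=\mu\eta\int_{s_0}^sm_0^{D-1}$, and note that $\tau(s)=O(s)$. Then $dz/d\tau=V(z)+E$, where
$$\int|E|(1+|z|)^2d\tau=O\Big(\int_{s_0}^\infty s^4e^{-\kappa s}ds\Big)\le\delta.$$
Thus Lemma 4 applies. If $T=\infty$, then $\tau(s)\to\infty$. Indeed, if $\tau$ were bounded, then $z$ would be bounded by Lemma 4, and $\dot\tau$ would be bounded away from zero.

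*Player $A$ detects halting.* Since $r\ge3$, the product $k_t\rho_t$ grows like a positive power of $t$. When $t<T$ and $\Lambda^1(t)\le2\Lambda_*$, the sum $M_t$ in (8) has bounded, conditionally independent terms and conditional variance $O(k_t\rho_t)$. By Bernstein's inequality, it differs from its conditional mean by more than $(k_t\rho_t)^{3/4}$ with probability at most $2\exp(-c\sqrt{k_t\rho_t})$. These probabilities sum to less than $1/4$ over $t\ge t_0$.

So, with conditional probability at least $1/2$, the path $m$ exists and, by (12),
$$\frac{M_t}{k_t\rho_t\Lambda_*}=m_0\,(2z_{\rm halt}-1)+O\big(t^{-\kappa}+(k_t\rho_t)^{-1/4}\big),\qquad t_0\le t<T.$$
Here $m_0\ge c_2/\log t$. Hence $M_t<0$ when $z_{\rm halt}\le0.01$, and $M_t>0$ when $z_{\rm halt}\ge0.99$.

On this event $T$ is finite, since otherwise $\tau\to\infty$ and Lemma 4 would make $M_t$ positive. Moreover $M_{T-1}>0$, so $\tau(\log(T-1))>2\pi(\operatorname{time}(j)-1)$. As $T>t_0$ is large, this gives $\operatorname{time}(j)\le1+O(\log T)\le T$.

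We now remove the conditioning. Since $k_{t_0}\le t_0^{\lceil B\rceil+1}$, Lemma 8 gives, for every halting input $j$,
$$P\big(\operatorname{time}(j)\le T<\infty\big)\ge p(j):=\tfrac12\,t_0(j)^{-(2N+3)\,t_0(j)^{\lceil B\rceil+2}}.\tag{14}$$
The function $p$ is computable and decreases to zero.

*Comparison with a computable rate.* Given a computable rate $h$, let $\chi(j)=\min\{t:h(t)\le p(j+1)\}$. This function is computable, nondecreasing and unbounded. For large $j$, take $j'\le j$ as in (4). If $\chi(j-1)\le t<\chi(j)$, then (14) gives
$$P(t<T<\infty)\ge p(j')\ge p(j)\ge h(t).\tag{15}$$
These ranges cover all large $t$. By Lemma 6, $P(L_{1/5}>t)\ge P(t<T<\infty)$. ■

## 5 Consequences for Optimization

For problem (1), Lambert, Epelman and Smith suggest returning the best pure profile encountered. Let $T_{\rm opt}$ be the first iteration at which an optimal profile is evaluated or chosen in (2). In our game, the value returned is at most $1/100$ before $T_{\rm opt}$ and equals 1 from then on.

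**Corollary 10** *Take the game, starting profile and tie-breaking rule of Theorem 3, with $C>0$ and $0<\beta\le B$.*

*(a) For every computable rate $h$, $P(t<T_{\rm opt}<\infty)\ge h(t)$ for all large $t$.*

*(b) If $C$ and $\beta$ are rational, then $P(T_{\rm opt}<\infty)$ is not a computable real number.*

*(c) If $C$ and $\beta$ are rational, there is no algorithm that, given any rational $\varepsilon>0$ and observing the run, stops it at an almost surely finite iteration $R$ with $P(R<T_{\rm opt}<\infty)\le\varepsilon$.*

**Proof:** No sample contains $y^G=1$ or $y^H=1$ up to iteration $T$. Together with Lemma 6, this shows that almost surely $T_{\rm opt}$ is finite exactly when $T$ is, and that $T_{\rm opt}>T$ in that case. So (a) follows from (15).

For rational $C$ and $\beta$, the number $P(T_{\rm opt}\le t)$ is rational and can be computed by listing all runs of length $t$. If its limit were computable, we could compute rationals that strictly exceed $P(t<T_{\rm opt}<\infty)$ and tend to zero. Their running minimum would contradict (a). This proves (b).

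Suppose that the algorithm in (c) exists. By simulating it on longer and longer finite runs, we can find $t$ with $P(R\le t)>1-\varepsilon$. Then $P(T_{\rm opt}\le t)$ is within $2\varepsilon$ of $P(T_{\rm opt}<\infty)$, which contradicts (b). ■

The stopping rule in (c) may know the entire payoff table. It is asked only to wait long enough that further iterations are unlikely to produce the first optimal solution.

## 6 Conclusions

The first visit of sampled fictitious play to an approximate equilibrium has an explicit tail bound in every game with identical payoffs. The last departure need not have any computable tail bound, even in a fixed game with rational payoffs. This difficulty comes from sampling. For exact fictitious play with lexicographic tie-breaking, the convergence time in a given game is a deterministic number.

The slow runs in our examples are rare, and the game of Theorem 3 is large and has many ties. The results therefore limit general guarantees and do not describe typical instances. We do not know whether Theorem 3 holds for every tie-breaking rule, for two players, or with one game for all $\beta>0$.

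## Appendix

### Proof of Proposition 1

Let $a_t$ be the sum over players of the largest gain from deviating at $f(t)$. Let $\varepsilon^i_t$ be the amount by which $y^i(t+1)$ falls short of a best reply to $f(t)$. Along the segment from $f(t)$ to $y(t+1)$, parametrized by $[0,1]$, the second derivative of $u$ is at most $2n^2$ in absolute value. Hence
$$u(f(t+1))-u(f(t))\ge\frac{a_t-\sum_i\varepsilon^i_t}{t+1}-\frac{n^2}{(t+1)^2}.$$
The sampling error of a fixed exact best reply has conditional mean zero. So $\mathbb E\varepsilon^i_t$ is at most the expected largest sampling error among the strategies of player $i$. By Hoeffding's lemma, this is at most $\sqrt{\log M/(2k_t)}$.

Summing over $t$ shows that $\mathbb E\sum_ta_t/(t+1)$ is at most the expression in parentheses in the proposition. Since $a_s>\varepsilon$ whenever $f(s)\notin K_\varepsilon$, Markov's inequality gives the stated bound.

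Finally, $|a_{t+1}-a_t|=O(1/t)$. Each large $t$ with $a_t>\varepsilon$ therefore forces a fixed positive contribution to the series from the indices in $[t,2t]$. The series converges almost surely, so $L_\varepsilon<\infty$. ■

### Proof of Lemma 4

Write a configuration of the machine as a vector $x$ that lists the indicator of the state and the values of the counters. The machine is a list of rules $\iota=1,\dots,I$. Each rule has a source state $a(\iota)$, possibly a condition $x_b=0$ or $x_b\ge1$ on a counter $b$, and a displacement $v_\iota$ with entries in $\{-1,0,1\}$. Give the halting state an unconditional rule with displacement 0. Then exactly one rule applies to each configuration. Let $x^0,x^1,\dots$ be the run on input $j$.

*The vector field.* The coordinates of $z$ are a clock $(p,q)$, a gain $g$, two vectors $X,Z$ of the same dimension as $x$, and rates $R_\iota,\bar R_\iota$ for $0\le\iota\le I$. The coordinate $z_{\rm halt}$ is the halting-state coordinate of $X$.

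Put $P_0=-2p-1$. For $\iota\ge1$, put $\Omega_\iota=2X_{a(\iota)}+2p-3$ and
$$P_\iota=\begin{cases}\Omega_\iota&\text{if rule }\iota\text{ is unconditional},\\ \Omega_\iota-2X_b&\text{if it requires }x_b=0,\\ 2X_b\Omega_\iota-1&\text{if it requires }x_b\ge1.\end{cases}$$
Distances involving $X$ and $Z$ are measured in the maximum norm. For $|p|\le1.01$, substitution gives the following facts.

(i) If $X$ is within $0.01$ of a configuration, then $P_\iota\le-1/2$ for every rule that does not apply to it. The rule that applies has $P_\iota\ge1/2$ when $p\ge0.9$.

(ii) If $p\le0.01$ and $X$ is within $0.01$ of a segment joining two configurations, then $P_\iota\le-1/2$ for all $\iota\ge1$.

(iii) $P_0\le-1/2$ when $p\ge-0.01$, and $P_0\ge1/2$ when $p\le-0.9$.

The field $V$ is given by
$$p'=q,\quad q'=-p,\quad g'=1,\quad X'=R_0(Z-X),\quad Z'=\sum_{\iota\ge1}R_\iota(X+v_\iota-Z),\tag{16}$$
$$R_\iota'=Q_\iota R_\iota,\qquad\bar R_\iota'=-Q_\iota\bar R_\iota,$$
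where the polynomial $Q_\iota$ is the derivative of $gP_\iota$ along (16). The point $z^j$ has $(p,q)=(0,1)$, $g=g_0$, $X=Z=x^0$ and $R_\iota=1/\bar R_\iota=e^{g_0P_\iota}$. Here $g_0$ is a large constant independent of $j$, so $|z^j|\le e^{c(j+1)}$.

*The clock and the rates.* Let $z$ satisfy (5). The implied constants below depend only on the machine. We have $|p-\sin\tau|\le\delta$ and $|g-g_0-\tau|\le\delta$.

The functions $\log R_\iota-gP_\iota$ and $\log\bar R_\iota+gP_\iota$ start at zero and are first integrals of $V$. While they all lie in $[-1,1]$, we have $R_\iota\bar R_\iota\ge e^{-2}$, so their gradients are $O((1+|z|)^2)$. By (5) they change by only $O(\delta)$. For small $\delta$ they therefore never leave $[-1,1]$, and
$$e^{gP_\iota-1}\le R_\iota\le e^{gP_\iota+1},\qquad 0<\bar R_\iota\le e^{-gP_\iota+1}.\tag{17}$$

*One step of the machine.* For $i\ge0$, put
$$\gamma_i=e^{-(g_0+2\pi i)/2}+\int_{2\pi i}^{2\pi(i+1)}|E|\,d\tau,$$
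with the integral restricted to the domain of $z$. Suppose that at time $2\pi i$ both $X$ and $Z$ are within $\alpha_i\le0.005$ of $x^i$. We use the following consequence of variation of constants. If $v'=R(\tau)(v^*(\tau)-v)+E_1(\tau)$ with $R\ge0$, then $v$ is within $\int|E_1|$ of a weighted average of its initial value and the past values of $v^*$. The initial value has weight $\exp(-\int R)$.

Consider the first half of the period, for as long as $X$ is within $0.01$ of $x^i$ and $Z$ is within $0.01$ of the segment $[x^i,x^{i+1}]$. By (i), (iii) and (17), all the rates in (16) except that of the applicable rule are $O(\gamma_i)$. Thus $X$ moves by $O(\gamma_i)$, and the target $X+v_\iota$ of the applicable rule stays within $\alpha_i+O(\gamma_i)$ of $x^{i+1}$. Hence $Z$ stays within $\alpha_i+O(\gamma_i)$ of the segment. For small $\gamma_i$, the two assumed bounds therefore hold for the whole half period.

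The applicable rate is at least $e^{g/2-1}$ on an interval of length $1/2$. So the final weight of the initial value of $Z$ is $O(\gamma_i)$, and $Z$ ends the half period within $\alpha_i+O(\gamma_i)$ of $x^{i+1}$.

In the second half, (ii) and (iii) give the same argument with the roles of $X$ and $Z$ exchanged. Now $Z$ moves by $O(\gamma_i)$. The vector $X$ stays within $\alpha_i+O(\gamma_i)$ of the segment and ends within that distance of $x^{i+1}$.

We may thus take $\alpha_0=0$ and $\alpha_{i+1}=\alpha_i+O(\gamma_i)$. Since $\sum_i\gamma_i\le2e^{-g_0/2}+\delta$, the induction continues through all periods if $g_0$ is large and $\delta$ is small. During period $i$, therefore, $X$ and $Z$ stay within $0.01$ of $[x^i,x^{i+1}]$. This gives the claims about $z_{\rm halt}$. Together with (17), it also gives boundedness on bounded intervals. ■
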